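# A Leave-One-Out Proof of Bootstrap Validity for Debiased Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the debiased Cox Lasso estimator can be approximated by reweighting its score contributions, with independent multipliers or with Efron's multinomial counts. Schemet and Friedrich-Welz justify both schemes by appeal to high-dimensional debiasing theory and to a limit theorem for weighted resampling. We give a short proof that uses neither. Deleting one subject changes the scatter matrix of a risk set by a term of rank one, and an Efron–Stein inequality turns this fact into all the required bounds on the information matrix. No population limits of risk-set averages are introduced, and the assumption of nondegenerate risk sets is dropped. The original theory presupposes a negligible debiasing remainder. We bound this remainder explicitly, find that it is automatically negligible in fixed dimension, and show by example that the proviso cannot be omitted in growing dimension.

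## 1 Introduction

When the Cox model [1] is fitted with many covariates, it is commonly combined with a Lasso penalty [2]. Error bounds for the resulting estimator are due to Huang et al. [3]. Confidence intervals require a correction of the shrinkage bias. The one-step correction of [4, 5] was carried over to the Cox model by Yu et al. [6], Kong et al. [7] and Xia et al. [8].

Multiplier resampling has long been used in survival analysis [9], and Zhang and Cheng [10] applied it to the linear part of the debiased Lasso. Schemet and Friedrich-Welz [11] study a wild bootstrap and an Efron bootstrap of this kind for Cox regression. Their main theorem says that both reproduce the distribution of a debiased coefficient asymptotically.

Most of the work behind that theorem is done in other papers. Asymptotic linearity is quoted from [6, 8], and the conditional limit from Pauly [12]. The linearity proofs compare random risk-set averages with their population limits, uniformly in time and across coordinates. Since these averages are ratios, the comparison takes a truncation of the time axis [6], or a bounded linear predictor and a positive probability of remaining at risk [7, 8].

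Here we prove the theorem, including the Lasso rate and the linearization, without that comparison. Two identities make this possible.

1. The updating formula for a weighted variance [13] bounds the effect of one subject on the predictable information by an integral against that subject's own compensator. The information therefore concentrates around its finite-sample mean, which is exactly the matrix on which [11] places its assumptions.
2. The wild bootstrap variance equals a diagonal entry of the nodewise precision estimator, so its consistency is immediate.

The remaining tools are classical. We use the Efron–Stein argument [14] in the maximum norm, through Nemirovski's inequality [15, 16]. The Lasso rate follows the convexity argument of [3, 17]. Efron's bootstrap is treated as a sum of independent draws, as by Singh [18]. We are not aware of an earlier use of the deletion argument for the Cox information.

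Section 2 defines the estimators and Section 3 the bootstrap procedures. Section 4 states the results, and Section 5 discusses them. The Supplementary Material contains the assumptions and complete proofs.

## 2 Methods

This section recalls the setting of [11]. The dimension $p\ge2$ and the distribution of the data may depend on $n$, whereas constants do not. We write $\varepsilon_n=\sqrt{\log(p)/n}$.

### 2.1 Data structure and Cox model

Subject $i$ has event time $T_i$, censoring time $C_i$ and covariates $X_i\in\mathbb R^p$. The conditional hazard of $T_i$ is $\lambda_0(t)\exp(X_i^\top\beta^0)$, and $\beta^0$ has $s_0$ nonzero entries. The observations are $O_i=(\tilde T_i,\delta_i,X_i)$, where $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1(T_i\le C_i)$.

Put $N_i(t)=\mathbb 1(\tilde T_i\le t,\delta_i=1)$, $\bar N=\sum_iN_i$ and $Y_i(t)=\mathbb 1(\tilde T_i\ge t)$. Time integrals run over $[0,\tau]$. With $0/0=0$, let
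$$
w_i(t,\beta)=\frac{Y_i(t)e^{X_i^\top\beta}}{\sum_kY_k(t)e^{X_k^\top\beta}},
\qquad
\bar X(t,\beta)=\sum_iw_i(t,\beta)X_i .
$$
The normalized log partial likelihood is $\ell_n(\beta)=n^{-1}\sum_i\int\log w_i(t,\beta)\,dN_i(t)$. It is concave, with gradient
$$
\dot\ell_n(\beta)=\frac1n\sum_i\psi_i(\beta),
\qquad
\psi_i(\beta)=\int\{X_i-\bar X(t,\beta)\}\,dN_i(t).
$$
As in [11], set $\Sigma_0=-E\,\nabla^2\ell_n(\beta^0)$ and $\Theta_0=\Sigma_0^{-1}$.

### 2.2 Penalized and debiased Cox estimators

The Cox Lasso $\hat\beta$ maximizes $\ell_n(\beta)-\gamma_n\|\beta\|_1$, where $\gamma_n>0$. Let $\hat\Sigma=n^{-1}\sum_i\psi_i(\hat\beta)\psi_i(\hat\beta)^\top$. The nodewise estimator $\hat\Theta$ of [11] has $j$th row $\hat c^\top/(\hat c^\top\hat\Sigma\hat c)$, where $\hat c$ minimizes
$$
c^\top\hat\Sigma c+\lambda_j\sum_{k\ne j}|c_k|\qquad\text{subject to }c_j=1 .
$$
The debiased estimator is $\tilde\beta=\hat\beta+\hat\Theta\dot\ell_n(\hat\beta)$.

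We fix a coordinate $j$. As in [11], probabilities are not conditioned on its selection. Write $\theta^\top$ and $\hat\theta^\top$ for the $j$th rows of $\Theta_0$ and $\hat\Theta$, and put
$$
\varphi_i=\theta^\top\psi_i(\beta^0),\qquad
\sigma_j^2=\operatorname{Var}(\varphi_1),\qquad
U_n=\frac1{\sqrt n}\sum_i\varphi_i .
$$
The *debiasing remainder* is $r_n=\sqrt n(\tilde\beta_j-\beta_j^0)-U_n$.

## 3 Bootstrap inference

Both procedures reweight the numbers $a_i=\hat\theta^\top\psi_i(\hat\beta)$. A replicate is
$$
\tilde\beta_j^*=\tilde\beta_j+\frac{U_n^*}{\sqrt n},
\qquad
U_n^*=\frac1{\sqrt n}\sum_i\omega_ia_i .
$$
The wild bootstrap takes independent multipliers $\omega_i=\xi_i$. Efron's bootstrap takes $\omega_i=W_i-1$ with multinomial counts $W_i$. We write $P^*$ for probability given the data.

The definitions give the first two empirical moments of the $a_i$ exactly:
$$
\bar a=\frac1n\sum_ia_i=\tilde\beta_j-\hat\beta_j,
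\qquad
\frac1n\sum_ia_i^2=\hat\theta^\top\hat\Sigma\hat\theta=\frac1{\hat c^\top\hat\Sigma\hat c}=\hat\Theta_{jj}.
\tag{1}
$$

Given $B$ replicates, let $\hat\sigma_{j,*}$ be their standard deviation and $\hat q_u$ their empirical $u$-quantile. The percentile interval is $[\hat q_{\alpha/2},\hat q_{1-\alpha/2}]$, and the basic interval is its reflection about $\tilde\beta_j$. The normal interval is $\tilde\beta_j\pm z_{1-\alpha/2}\hat\sigma_{j,*}$.

## 4 Asymptotic justification

The proof has three steps. We first control the information matrix by deleting one subject. We then expand the estimator. Finally, we apply the Berry–Esseen inequality given the data.

Conditions (A1)–(A9) are those of [11] and are listed in Section S1.2. By the *model assumptions* we mean (A1), (A2), (A4)–(A7) and the usual Lasso tuning condition (T), also stated there. The risk-set condition (A3) is not used.

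**Theorem 1 (Asymptotic linearity).** *Under the model assumptions, $\sigma_j^2=(\Theta_0)_{jj}$ and $U_n/\sigma_j\Rightarrow\mathcal N(0,1)$. Put $s=p$ if $p$ is bounded and $s=s_0$ otherwise, and let $\kappa_n=\min\{s^{1/4},\operatorname{ess\,sup}|\theta^\top X_1|\}$. Then*
$$
|r_n|\le O_p(1)\left\{\sqrt{\log p}\,\|\hat\theta-\theta\|_1+(1+\kappa_n)\frac{s\log p}{\sqrt n}\right\}.
\tag{2}
$$
*In particular, $r_n=o_p(1)$ if $p$ is bounded, and more generally if*
$$
\sqrt{\log p}\,\|\hat\theta-\theta\|_1\xrightarrow{p}0
\qquad\text{and}\qquad
\kappa_n\frac{s\log p}{\sqrt n}\to0 .
\tag{R}
$$

**Theorem 2 (Bootstrap consistency).** *Suppose that the model assumptions hold, together with (A8) for the wild bootstrap or (A9) for Efron's bootstrap. Then*
$$
\sup_t\left|P^*\{\sqrt n(\tilde\beta_j^*-\tilde\beta_j)\le t\}-\Phi(t/\sigma_j)\right|\xrightarrow{p}0 .
\tag{3}
$$
*Consequently,*
$$
\sup_t\left|P^*\{\sqrt n(\tilde\beta_j^*-\tilde\beta_j)\le t\}-P\{\sqrt n(\tilde\beta_j-\beta_j^0)\le t\}\right|\xrightarrow{p}0
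\tag{4}
$$
*if and only if $\sqrt n(\tilde\beta_j-\beta_j^0)/\sigma_j\Rightarrow\mathcal N(0,1)$. Thus (4) holds for bounded $p$, under (R), and in every other case in which $r_n=o_p(1)$.*

Statement (4) is the main theorem of [11]. The other conclusions of that paper follow from the same argument.

**Corollary 1 (Variance, standardization and coverage).** *In the setting of Theorem 2, let $B\to\infty$. Then $n\hat\sigma_{j,*}^2/\sigma_j^2\to1$ in probability, and the conditional distribution function of $(\tilde\beta_j^*-\tilde\beta_j)/\hat\sigma_{j,*}$ converges uniformly to $\Phi$ in probability. If (4) holds, all three intervals have coverage tending to $1-\alpha$.*

**Remark 1 (The remainder proviso).** Besides its numbered assumptions, [11] requires in its Remark 1 that the debiasing remainder bounds hold, without specifying them. Theorem 2 covers every specification that makes the remainder negligible, and Theorem 1 proves an explicit one.

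For growing $p$, some such proviso is necessary. Section S3 gives a model in which (A1)–(A9) and (T) hold but (4) is false.

The first part of (R) is the rate used in [7]. Since $\kappa_n\le K\|\theta\|_1$, the second part follows from (A5) when $\|\theta\|_1$ is bounded. It is weaker than the analogous rate conditions in [6, (A4)(c)] and [8, Theorem 1], on which [11] relies.

## 5 Discussion

The proof is short because the observed information is compared only with its own mean. A population risk-set average never appears, so no denominator has to be kept away from zero and nothing has to converge uniformly in time. For the same reason, $X_i^\top\beta^0$ need not be bounded.

The $\varphi_i$ share the random average $\bar X$ and are in general dependent, although [11] treats them as independent. Their martingale structure is enough for the argument below.

We do not know whether the factor $\kappa_n$ in (2) can be removed under a fourth-moment condition alone. As in [11], the accuracy of $\hat\Theta$ is a hypothesis, and particular data-driven tuning rules are not analyzed.

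# Supplementary Material

## S1 Asymptotic justification for the wild bootstrap

### S1.1 Counting-process setup

We suppress $t$, and write $w_i$ and $\bar X$ for their values at $\beta^0$. Define the predictable processes
$$
y_i=Y_ie^{X_i^\top\beta^0},\quad
Z_i=X_i-\bar X,\quad
f_i=\theta^\top Z_i,\quad
V=\sum_iw_iZ_iZ_i^\top,\quad
Q=\sum_iy_iZ_iZ_i^\top .
$$
The observed information and the predictable information are
$$
H=-\nabla^2\ell_n(\beta^0)=\frac1n\int V\,d\bar N,
\qquad
A=\int Q\,\lambda_0\,dt .
$$

Let $d\Lambda_i=y_i\lambda_0\,dt$. Under independent censoring, the $M_i=N_i-\Lambda_i$ are orthogonal martingales with $\langle M_i\rangle=\Lambda_i$ and no common jumps [19]. Since $d\Lambda_i=w_i\sum_kd\Lambda_k$, bounded predictable processes $g_i$ satisfy
$$
E\sum_i\int g_i\,dN_i=E\sum_i\int g_i\,d\Lambda_i=E\int\sum_iw_ig_i\,d\bar N .
\tag{S1}
$$
Since $N_i$ jumps at most once, they also satisfy
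$$
E\Big(\int g_i\,d\Lambda_i\Big)^2
\le2E\Big(\int g_i\,dN_i\Big)^2+2E\Big(\int g_i\,dM_i\Big)^2
=4E\int g_i^2\,dN_i .
\tag{S2}
$$

From $\sum_iy_iZ_i=0$ we obtain $n\dot\ell_n(\beta^0)=\sum_i\int Z_i\,dM_i$. By exchangeability and (S1), $\psi_1(\beta^0)$ therefore has mean zero and covariance $EA/n=EH=\Sigma_0$. Hence
$$
\sigma_j^2=\theta^\top\Sigma_0\theta=(\Theta_0)_{jj},
\qquad
E\int\sum_iw_if_i^4\,d\bar N=nE\varphi_1^4 .
\tag{S3}
$$

Beyond elementary martingale calculus, the proofs of the theorems use three classical facts.

* **Smoothness of the $\ell_q$ norm** [15, Lemma 2.1]. For $q\ge2$, the $C^1$ function $\Psi(x)=\|x\|_q^2$ satisfies $\Psi(x+y)\le\Psi(x)+\nabla\Psi(x)^\top y+(q-1)\Psi(y)$.
* **Martingale central limit theorem** [19, Theorem II.5.1, at the single time $\tau$]. Let the $g_{ni}$ be predictable and bounded for each $n$. Suppose that, in probability, $\sum_i\int g_{ni}^2\,d\Lambda_i\to1$ and $\sum_i\int g_{ni}^2\mathbb 1(|g_{ni}|>\delta)\,d\Lambda_i\to0$ for every $\delta>0$. Then $\sum_i\int g_{ni}\,dM_i\Rightarrow\mathcal N(0,1)$.
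* **Berry–Esseen inequality** [20, Section XVI.5]. Independent centered variables $\zeta_i$ with total variance $\nu>0$ satisfy $\sup_t|P(\sum_i\zeta_i\le t)-\Phi(t/\sqrt\nu)|\le6\nu^{-3/2}\sum_iE|\zeta_i|^3$.

### S1.2 Assumptions

The numbering follows [11]. For a matrix, $\|\cdot\|_\infty$ is the induced norm, that is, the largest absolute row sum, and $|\cdot|_{\max}$ is the largest absolute entry.

* **(A1)** The $O_i$ are i.i.d., and $C_i$ is independent of $T_i$ given $X_i$.
* **(A2)** $\|X_i\|_\infty\le K$ almost surely, and $\tau<\infty$.
* **(A3)** (Not used.) $\lambda_0$ is bounded, $Ey_1(t)$ is bounded away from zero on $[0,\tau]$, and $\sup_t|n^{-1}\sum_iy_i(t)-Ey_1(t)|=o_p(1)$.
* **(A4)** The eigenvalues of $\Sigma_0$ lie in $[c_{\min},c_{\max}]\subset(0,\infty)$.
* **(A5)** $s_0\log(p)/\sqrt n\to0$.
* **(A6)** $\|\hat\Theta-\Theta_0\|_\infty=o_p(1)$.
* **(A7)** $E\varphi_1^4=O(1)$.
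* **(A8)** The $\xi_i$ are i.i.d. and independent of the data, with mean zero, variance one and finite fourth moment.
* **(A9)** $(W_1,\dots,W_n)\sim\operatorname{Mult}(n;1/n,\dots,1/n)$, independently of the data.

For the penalty, [11] assumes the usual requirements, with typical order $\varepsilon_n$. We spell them out as follows, allowing $\gamma_n$ to be random.

* **(T)** $\gamma_n=O_p(\varepsilon_n)$. If $p$ is unbounded, then also $P\{\gamma_n\ge2\|\dot\ell_n(\beta^0)\|_\infty\}\to1$.

For example, $\gamma_n=6K\varepsilon_n$ satisfies (T) when $p\to\infty$. Indeed, the Azuma–Hoeffding inequality along the ordered event times gives $P\{\|\dot\ell_n(\beta^0)\|_\infty>x\}\le2p\,e^{-nx^2/(8K^2)}$; see also [3, Lemma 3.3].

The model assumptions are in force throughout Sections S1 and S2. They imply $s\varepsilon_n\to0$ and $1/c_{\max}\le\sigma_j^2\le1/c_{\min}$.

### S1.3 Proofs

#### S1.3.1 Concentration of the information matrix

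The first lemma is a standard form of Nemirovski's inequality [15, 16]. We include its proof.

**Lemma S1 (Second moments in the maximum norm).** *Let $C_d=e^2(1+\log d)$.*

*(a) Let $L$ be an $\mathbb R^d$-valued martingale with $L(0)=0$, whose paths have finitely many jumps and are absolutely continuous between them. Then $E\|L(\tau)\|_\infty^2\le C_d\,E\sum_{t\le\tau}\|\Delta L(t)\|_\infty^2$.*

*(b) Let $F,F^{(1)},\dots,F^{(n)}$ be integrable $\mathbb R^d$-valued functions of the data, where $F^{(i)}$ does not depend on $O_i$. Then $E\|F-EF\|_\infty^2\le4C_d\sum_iE\|F-F^{(i)}\|_\infty^2$.*

*Proof.* Take $q=2+\log d$, so that $\|x\|_\infty\le\|x\|_q\le e\|x\|_\infty$. The chain rule between jumps and the smoothness inequality at jumps give
$$
\Psi(L(t))\le\int_0^t\nabla\Psi(L(u-))^\top dL(u)+(q-1)\sum_{u\le t}\Psi(\Delta L(u)).
$$
The integral is a local martingale. Stopping, taking expectations and applying Fatou's lemma proves (a).

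For (b), let $E_i$ denote expectation given $O_1,\dots,O_i$. Regard $E_iF-EF$ as a martingale with step paths. Its $i$th increment equals $(E_i-E_{i-1})(F-F^{(i)})$, so (a) and Jensen's inequality give the claim. ∎

The next lemma is the central step.

**Lemma S2 (Deleting one subject).** *The quantities $\|\dot\ell_n(\beta^0)\|_\infty$, $|H-\Sigma_0|_{\max}$ and $\|(H-\Sigma_0)\theta\|_\infty$ are $O_p(\varepsilon_n)$. Moreover, $\theta^\top A\theta/n=\sigma_j^2+O_p(n^{-1/2})$.*

*Proof.* The martingale $\sum_i\int Z_i\,dM_i$ has at most $n$ jumps, each of norm at most $2K$. Lemma S1(a) gives the bound on the score.

Let the superscript $(i)$ mark quantities computed without subject $i$, and put $d_i=X_i-\bar X^{(i)}$. Then $\bar X-\bar X^{(i)}=w_id_i$ and $Z_i=(1-w_i)d_i$. Recentering the other subjects at $\bar X^{(i)}$ yields
$$
Q-Q^{(i)}=\Big\{w_i^2\sum_{k\ne i}y_k+y_i(1-w_i)^2\Big\}d_id_i^\top=y_i\,d_iZ_i^\top .
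\tag{S4}
$$

Write $v=\theta^\top V\theta$. Consider the following three linear maps $\Pi$ on matrices $G$, with values regarded as vectors in $\mathbb R^d$.

| $\Pi(G)$ | $d$ | $g_i$ | bound on $E\sum_i\int g_i^2\,dN_i$ |
|---|---|---|---|
| $G$ | $p^2$ | $4K^2$ | $16K^4n$ |
| $G\theta$ | $p$ | $2K\lvert f_i\rvert$ | $4K^2\sigma_j^2n$ |
| $\theta^\top G\theta$ | $1$ | $f_i^2+v$ | $4nE\varphi_1^4$ |

The last entry follows from $v^2\le\sum_kw_kf_k^4$ and (S3). In each row,
$$
\|\Pi(Q-Q^{(i)})\|_\infty\le y_ig_i .
$$
For the first two rows this is (S4), because $\|d_i\|_\infty$ and $\|Z_i\|_\infty$ are at most $2K$. For the third, put $x=\theta^\top(Q-Q^{(i)})\theta\ge0$. Then $(1-w_i)x=y_if_i^2$ by (S4), and $w_ix\le w_i\theta^\top Q\theta=y_iv$. Adding these gives the bound.

Integrating against $\lambda_0\,dt$ gives $\|\Pi(A-A^{(i)})\|_\infty\le\int g_i\,d\Lambda_i$. By Lemma S1(b) and (S2),
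$$
E\|\Pi(A-n\Sigma_0)\|_\infty^2\le16C_d\,E\sum_i\int g_i^2\,dN_i=O(nC_d).
$$
Finally, $nH-A=\sum_i\int V\,dM_i$, and $\|\Pi(V)\|_\infty\le\sum_iw_ig_i$ in each row. Lemma S1(a), Jensen's inequality and (S1) give
$$
E\|\Pi(nH-A)\|_\infty^2\le C_d\,E\int\sum_iw_ig_i^2\,d\bar N=O(nC_d).
$$
Dividing the last two bounds by $n^2$ proves the lemma. ∎

#### S1.3.2 Asymptotic linearity of the debiased Cox estimator

On a nonempty risk set, a change of parameter tilts the weights:
$$
w_i(t,\beta^0+b)=\frac{w_ie^{b^\top Z_i}}{D},
\qquad
D=\sum_kw_ke^{b^\top Z_k}.
\tag{S5}
$$
Put $\eta=2K\|b\|_1$. Then $|b^\top Z_i|\le\eta$ and $1\le D\le e^\eta$, the lower bound by Jensen's inequality. Hence
$$
e^{-2\eta}w_i\le w_i(t,\beta^0+b)\le e^{\eta}w_i .
\tag{S6}
$$
The next proof is the argument of [3], with Lemma S2 supplying the curvature.

**Lemma S3 (Lasso rate).** *The error $h=\hat\beta-\beta^0$ satisfies $\|h\|_1=O_p(s\varepsilon_n)$ and $h^\top Hh=O_p(s\varepsilon_n^2)$.*

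*Proof.* Let $S=\{1,\dots,p\}$ if $p$ is bounded, and let $S$ be the support of $\beta^0$ otherwise. Put $z=\|\dot\ell_n(\beta^0)\|_\infty$ and $b=h/\max(1,2K\|h\|_1)$.

A weighted variance is the minimum over $m$ of $\sum_iw_i(x_i-m)^2$. By (S6), therefore, $-\nabla^2\ell_n\succeq e^{-2}H$ on the segment from $\beta^0$ to $\beta^0+b$. The optimality conditions state that $\|\dot\ell_n(\hat\beta)\|_\infty\le\gamma_n$, with $k$th entry $\gamma_n\operatorname{sign}(\hat\beta_k)$ whenever $\hat\beta_k\ne0$. Together with concavity, these facts give
$$
\begin{aligned}
e^{-2}b^\top Hb
&\le b^\top\{\dot\ell_n(\beta^0)-\dot\ell_n(\beta^0+b)\}
\le b^\top\{\dot\ell_n(\beta^0)-\dot\ell_n(\hat\beta)\}\\
&\le(\gamma_n+z)\|b_S\|_1-(\gamma_n-z)\|b_{S^c}\|_1 .
\end{aligned}
$$

The following statements hold with probability tending to one. By (T), either $S^c$ is empty or $z\le\gamma_n/2$. Thus
$$
\|b\|_1\le4\|b_S\|_1\le4\sqrt s\,\|b\|_2,
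\qquad
b^\top Hb\le e^2(\gamma_n+z)\|b\|_1 .
$$
By (A4) and Lemma S2,
$$
b^\top Hb\ge(c_{\min}-16s|H-\Sigma_0|_{\max})\|b\|_2^2\ge\tfrac12c_{\min}\|b\|_2^2 .
$$
Combining these inequalities gives $\|b\|_1\le32e^2s(\gamma_n+z)/c_{\min}=O_p(s\varepsilon_n)$, and then $b^\top Hb=O_p(s\varepsilon_n^2)$. In particular $2K\|b\|_1<1$, which forces $b=h$. ∎

*Proof of Theorem 1.* **Step 1: The linear term.** The variance formula is (S3). The martingale $U_n=n^{-1/2}\sum_i\int f_i\,dM_i$ has predictable variation $\theta^\top A\theta/n=\sigma_j^2+o_p(1)$ by Lemma S2. By (S1),
$$
E\,\frac1n\sum_i\int f_i^2\,\mathbb 1(|f_i|>\delta\sqrt n)\,d\Lambda_i\le\frac{E\varphi_1^4}{\delta^2n}\to0 .
$$
The martingale central limit theorem gives $U_n/\sigma_j\Rightarrow\mathcal N(0,1)$.

**Step 2: Decomposition of the remainder.** Since $h_j=\theta^\top\Sigma_0h$,
$$
\frac{r_n}{\sqrt n}
=(\hat\theta-\theta)^\top\dot\ell_n(\hat\beta)
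+\theta^\top(\Sigma_0-H)h
+\theta^\top\{\dot\ell_n(\hat\beta)-\dot\ell_n(\beta^0)+Hh\}.
\tag{S7}
$$
The first term is at most $\gamma_n\|\hat\theta-\theta\|_1$ in absolute value. The second is $O_p(s\varepsilon_n^2)$ by Lemmas S2 and S3.

**Step 3: The nonlinear term.** Write $\mu(g)=n^{-1}\int\sum_iw_ig_i\,d\bar N$ and $u_i=h^\top Z_i$. By (S5) with $b=h$, the last term of (S7) equals $-\mu(fR)$, where $R_i=e^{u_i}/D-1-u_i$.

Work on the event $2K\|h\|_1\le1$, whose probability tends to one. There $|e^{u_i}-1-u_i|\le u_i^2$. Since $\sum_iw_iu_i=0$, also $1\le D\le1+h^\top Vh$. It follows that $|R_i|\le u_i^2+3h^\top Vh$, so
$$
\sup|R|\le16K^2\|h\|_1^2=O_p(s^2\varepsilon_n^2),
\qquad
\mu(|R|)\le4h^\top Hh=O_p(s\varepsilon_n^2).
$$
By (S3), $\mu(f^4)=O_p(1)$. Hölder's inequality gives
$$
\mu(|fR|)\le\mu(f^4)^{1/4}\,(\sup|R|)^{1/4}\,\mu(|R|)^{3/4}=O_p(s^{5/4}\varepsilon_n^2).
$$
We also have $\mu(|fR|)\le2\operatorname{ess\,sup}|\theta^\top X_1|\;\mu(|R|)$. The last term of (S7) is therefore $O_p(\kappa_ns\varepsilon_n^2)$, which proves (2). For bounded $p$, (R) follows from (A6). ∎

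#### S1.3.3 Consistency of the wild bootstrap

*Proof of Theorem 2 under (A8).* **Step 1: The resampled numbers.** Put $m_n=\max_i|a_i|/\sqrt n$. We claim that
$$
\frac1n\sum_ia_i^2-\sigma_j^2\xrightarrow{p}0,
\qquad
\bar a\xrightarrow{p}0,
\qquad
m_n\xrightarrow{p}0 .
\tag{S8}
$$
By (1) and (S3), the first difference is $\hat\Theta_{jj}-(\Theta_0)_{jj}$, so (A6) applies.

When $2K\|h\|_1\le1$, (S6) gives $|w_k(t,\hat\beta)-w_k|\le4K\|h\|_1w_k$. Consequently,
$$
|a_i-\varphi_i|\le2K\|\hat\theta-\theta\|_1+4K\|h\|_1\int\sum_kw_k|f_k|\,dN_i .
$$
By Jensen's inequality, the average over $i$ of the fourth power of the integral is at most $\mu(f^4)=O_p(1)$. Hence $n^{-1}\sum_i(a_i-\varphi_i)^4=o_p(1)$. It follows that $\bar a=U_n/\sqrt n+o_p(1)=o_p(1)$ and that $m_n^4\le n^{-2}\sum_ia_i^4=O_p(1/n)$. This proves (S8).

**Step 2: The conditional limit.** Given the data, $U_n^*$ is the sum of the independent centered variables $\zeta_i=\xi_ia_i/\sqrt n$. Their total variance is $\nu_n=\hat\Theta_{jj}=\sigma_j^2+o_p(1)$, and their third absolute moments sum to at most $E|\xi_1|^3m_n\nu_n$. The Berry–Esseen inequality gives (3).

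Weak convergence to $\mathcal N(0,1)$ is equivalent to uniform convergence of distribution functions. The assertions about (4) therefore follow from (3) and Theorem 1. ∎

## S2 Asymptotic justification for Efron's bootstrap

### S2.1 Consistency of Efron's bootstrap

*Proof of Theorem 2 under (A9).* Realize $W_i$ as the number of times that $i$ occurs among independent uniform indices $I_1,\dots,I_n$. Then
$$
U_n^*=\sum_k\zeta_k,
\qquad
\zeta_k=\frac{a_{I_k}-\bar a}{\sqrt n}.
$$
Given the data, these summands are independent, centered and bounded by $2m_n$. By (1) and (S8), their total variance is $\nu_n=\hat\Theta_{jj}-\bar a^2=\sigma_j^2+o_p(1)$. Their third absolute moments sum to at most $2m_n\nu_n$, and we conclude as in Step 2 above. ∎

### S2.2 Variance estimates and confidence intervals for both schemes

*Proof of Corollary 1.* In either scheme, $U_n^*$ has conditional mean zero and variance $\nu_n$. Its conditional fourth moment is at most $3\nu_n^2+Cm_n^2\nu_n=O_p(1)$ for a constant $C$. Chebyshev's inequality for the first two sample moments of the $B$ replicates gives $n\hat\sigma_{j,*}^2/\sigma_j^2\to1$ in probability.

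Fix $\delta\in(0,1)$. By Markov's inequality, $P^*(|\sqrt n\hat\sigma_{j,*}/\sigma_j-1|>\delta)=o_p(1)$. By (3), the conditional distribution function of the standardized replicate thus lies between $\Phi((1-\delta)t)$ and $\Phi((1+\delta)t)$, up to a uniform $o_p(1)$ error. Letting $\delta\downarrow0$ proves the second assertion.

At each $t$, the empirical distribution function of the replicates of $U_n^*/\sigma_j$ has conditional mean $\Phi(t)+o_p(1)$ and conditional variance at most $1/B$. Its quantiles therefore converge in probability to those of $\Phi$. All three intervals have endpoints $\tilde\beta_j\pm\{z_{1-\alpha/2}+o_p(1)\}\sigma_j/\sqrt n$, and the coverage statement follows from Theorem 2. ∎

**Remark S1 (Variants of the assumptions).** The proof of (S8) uses $\hat\beta$ only through $\|h\|_1=o_p(1)$. Conclusion (4) and Corollary 1 thus hold for any other tuning rule or adaptive penalty that gives $\ell_1$-consistency and $r_n=o_p(1)$.

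The matrix norm in (A6) is not defined in [11]. Reading it as $|\cdot|_{\max}$ changes nothing for bounded $p$ or under (R), since only row $j$ is used. If only $r_n=o_p(1)$ is known, this weaker reading still suffices when $\sqrt n\lambda_j\to\infty$, as for the usual choice $\lambda_j\asymp\varepsilon_n$ with $p\to\infty$. The first two parts of (S8) then follow from (1). Comparing $\hat c$ with the $j$th unit vector gives $\|\hat c\|_1\le1+4K^2/\lambda_j$, so $m_n\le2K\hat\Theta_{jj}\|\hat c\|_1/\sqrt n=o_p(1)$.

## S3 Necessity of a remainder condition

This example supports Remark 1 and is not used in the proofs.

Take $p=n$, $\tau=1$, $\lambda_0\equiv1$ and $C_i\equiv1$. The covariates are symmetric random signs. The first two have correlation $\rho_n=(\log n)^{-1/4}$, and this pair and the remaining coordinates are mutually independent. Let $\Gamma$ be their covariance matrix, and choose
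$$
\beta^0=n^{-1/4}(1,1,0,\dots,0)^\top,\qquad
\gamma_n=6\varepsilon_n,\qquad
\lambda_1=\dots=\lambda_p=9,\qquad j=1 .
$$
Conditions (A1), (A2), (A5) and (T) hold. So does (A3), by the Glivenko–Cantelli argument for the bounded monotone processes $y_i$.

**The information matrix.** Given the risk set at time $t$, of size $m$, its covariate vectors are i.i.d. with density $1+O(n^{-1/4})$ relative to the law of $X_1$. Their weights $y_i$ are also $1+O(n^{-1/4})$. The conditional mean of $Q(t)$ is therefore $(m-1)_+\Gamma+O(mn^{-1/4})$, entrywise. Since $Em=ne^{-t}\{1+O(n^{-1/4})\}$,
$$
|\Sigma_0-c\Gamma|_{\max}=O(n^{-1/4}),\qquad c=1-e^{-1}.
$$
By sign symmetry, all off-diagonal entries of $\Sigma_0$ vanish except $(1,2)$ and $(2,1)$. Hence $\|\Theta_0-c^{-1}\Gamma^{-1}\|_\infty=O(n^{-1/4})$, and (A4) and (A7) hold.

**The nodewise estimator.** Since $2|\hat\Sigma|_{\max}\le8<9$, all nodewise regression coefficients vanish. Thus $\hat\Theta$ is diagonal with entries $1/\hat\Sigma_{kk}$.

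Lemmas S1–S3 do not use (A6). Apply Lemma S1(a) to
$$
\sum_i\psi_i(\beta^0)\psi_i(\beta^0)^\top-nH=\sum_i\int(Z_iZ_i^\top-V)\,dM_i .
$$
Together with Lemmas S2 and S3 and (S6), this gives $|\hat\Sigma-\Sigma_0|_{\max}=O_p(\varepsilon_n)$. Therefore $\|\hat\Theta-\Theta_0\|_\infty=O_p(\rho_n)$, and (A6) holds in either norm.

**The remainder.** We have $\|h\|_1=o_p(n^{-1/4})$. With probability tending to one, $\hat\beta_1$ and $\hat\beta_2$ are thus positive, and the first two entries of $\dot\ell_n(\hat\beta)$ equal $\gamma_n$. The last two terms of (S7) are $O_p(\varepsilon_n^2)$, so
$$
r_n=6\sqrt{\log n}\left\{\frac1c-\frac1{c(1+\rho_n)}\right\}+o_p(1)\xrightarrow{p}\infty .
$$
Both bootstrap distributions remain tight by (3). The distance in (4) therefore tends to one, although coordinate 1 is selected with probability tending to one.
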